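\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Lower Bounds for the Correlation Ratio]{Lower Bounds for the Correlation Ratio of Multiplicative Functionals of Stationary Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a converse to Bufetov's estimate on the decay of correlations of multiplicative functionals. Consider the determinantal process given by the Fourier projection onto a bounded set $B\subset\R$ satisfying his integrability condition, and its nonconstant nonnegative multiplicative functionals with bounded, compactly supported test functions. If even one of these has quadratically decaying correlations, then $B$ is a finite union of intervals, up to a null set. Compact support can be relaxed to quasi-analytic decay, and no further. For each $\alpha\in(1,2)$ we construct a set for which all these functionals have decay exponent exactly $\alpha$, while additive functionals with enough vanishing moments decorrelate polynomially faster.
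\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

\subsection{Multiplicative functionals and their correlation ratio}
Throughout, $B\subset\R$ is a bounded Borel set of Lebesgue measure $|B|>0$. We write $\hat f(p)=\int e^{-ipx}f(x)\,dx$ and
\[
k(x)=\check 1_B(x)=\frac1{2\pi}\int_B e^{ipx}\,dp .
\]
The kernel $k(x-y)$ defines an orthogonal projection $\Pi$ in $L_2(\R)$, and hence a determinantal point process \cite{Soshnikov} invariant under the translations $g_t$. Expectation with respect to this process is denoted by $\E$. The sine process corresponds to $B=[-\pi,\pi]$. For a bounded integrable function $f$ we have
\[
\Psi_{1+f}(X)=\prod_{x\in X}(1+f(x)),\qquad \E\Psi_{1+f}=\det(1+\Pi f\Pi).
\]
Call a bounded Borel function $f:\R\to\mathbb C$ \emph{regular} if it decays faster than every power and $\E\Psi_{1+f}\ne0$. The \emph{correlation ratio} of two regular functions is
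\[
\cR_{f,h}(t)=\frac{\E\bigl((\Psi_{1+f}\circ g_t)\,\Psi_{1+h}\bigr)}{\E\Psi_{1+f}\cdot\E\Psi_{1+h}},
\qquad \cR_f=\cR_{f,\bar f}.
\]
Note that $\cR_f(-t)=\overline{\cR_f(t)}$. The spectral density $\rho_f$ of $\Psi_{1+f}$ is the Fourier transform of the covariance $|\E\Psi_{1+f}|^2(\cR_f-1)$.

Set $1/\Phi_B(t)=\sup_{|r|\ge|t|}|k(r)|^2$. Under the condition
\begin{equation}\label{cond}
\int_0^{\infty}\frac{dt}{\Phi_B(t)}<\infty,
\end{equation}
Bufetov \cite[Corollary 1]{Bufetov} proved the estimate
\begin{equation}\label{upper}
\cR_{f,h}(t)-1=O\bigl(1/\Phi_B(t/4)\bigr)
\end{equation}
for a class that contains all compactly supported regular functions. For the sine process this gives quadratic decay and $\rho_f\in H^1$. He asked for lower bounds on the correlation ratio.

The closest earlier lower bound known to us is that of Poinas, Delyon and Lavancier \cite[Proposition 4.3]{PDL}; see also \cite{Poinas}. They bound mixing coefficients from below for nonnegative kernels of norm less than one. Their proof uses void events, that is, $f=-1_A$, and in that setting no cancellation occurs. For the sine-$\beta$ process, see \cite{DM} for upper bounds and \cite{Assiotis} for the asymptotics of the two-point function.

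We look for bounds that hold for \emph{every} functional in a large class, including those whose test function changes sign and has been chosen to produce cancellation.

\subsection{A converse to the quadratic decay of correlations}
By a \emph{weight} we mean a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(e^s)$ is convex for $s\ge0$ and $\omega(x)/\log x\to\infty$. A weight is \emph{quasi-analytic} if
\[
\int_1^\infty\frac{\omega(x)}{x^2}\,dx=\infty .
\]
Let $\mathscr A_B$ consist of the Borel functions $f$, not almost everywhere zero, such that
\begin{enumerate}
\item[(a)] $|f(x)|\le Ce^{-\omega(|x|)}$ for some $C$ and some quasi-analytic weight $\omega$;
\item[(b)] either $f$ is real and $f\ge-1$, or $\int f\ne0$ and $\E\Psi_{1+f}\ne0$.
\end{enumerate}
Condition (a) holds for bounded functions with compact support or exponential decay. The first alternative in (b) says that $\Psi_{1+f}\ge0$, and the second allows complex $f$. All functions in $\mathscr A_B$ are regular (Lemma \ref{lem-zeros}). Sets that differ by a null set are identified.

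\begin{theorem}\label{main}
Let $B$ satisfy \eqref{cond}.
\begin{enumerate}
\item If $B$ is not a finite union of intervals, then for every $f\in\mathscr A_B$
\[
\limsup_{t\to\infty}\,t^2\,|\cR_f(t)-1|=\infty,
\]
and the spectral density $\rho_f$ is not differentiable at zero.
\item If $B$ is a finite union of intervals, then there is a real $f\in C_c^\infty(\R)$ with $0<\|f\|_\infty\le1/2$ and $\cR_f(t)-1=O(t^{-4})$.
\end{enumerate}
\end{theorem}

For a finite union of intervals, \eqref{upper} gives quadratic decay. Thus, under \eqref{cond}, either all compactly supported $f\in\mathscr A_B$ have quadratically decaying correlations, or none has. The divergence in the first part can be arbitrarily slow (Remark \ref{rem-slow}). The quasi-analyticity in (a) is also sharp.

\begin{proposition}\label{prop-weight}
Let $\omega$ be a weight that is not quasi-analytic. For every $B$ there is a real continuous $f\ne0$ with $|f(x)|\le\frac12e^{-\omega(|x|)}$ and $\cR_f(t)-1=O(e^{-\omega(|t|/2)})$.
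\end{proposition}

\subsection{Sets for which no functional improves on the upper bound}
We next compare $1-\cR_f$ with $|k|^2$ on average. For $\lambda>0$ put $\Delta_\lambda=B\triangle(B-\lambda)$ and
\[
\sigma_{f,h}(\lambda)=\int_\R(1-\cos\lambda t)\bigl(1-\cR_{f,h}(t)\bigr)\,dt,\qquad \sigma_f=\sigma_{f,\bar f}.
\]
The definition of $\rho_f$ and Plancherel's theorem give
\begin{gather}
\rho_f(\lambda)+\rho_f(-\lambda)-2\rho_f(0)=2|\E\Psi_{1+f}|^2\sigma_f(\lambda),\label{second-diff}\\
\int_\R(1-\cos\lambda t)|k(t)|^2\,dt=\frac{|\Delta_\lambda|}{4\pi}.\label{planch}
\end{gather}
Fannes, Haegeman and Mosonyi \cite{FHM} used the quantity $|\Delta_\lambda|$ to study the entropy of the corresponding quasi-free states on a lattice.

Let $\partial^*B$ be the set of points $p$ such that
\[
\limsup_{\lambda\downarrow0}\frac{|\Delta_\lambda\cap J|}{|\Delta_\lambda|}>0\quad\text{for every open interval }J\ni p.
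\]
The following criterion does not require \eqref{cond}.

\begin{theorem}\label{thm-average}
The inequality $\limsup_{\lambda\downarrow0}\sigma_f(\lambda)/|\Delta_\lambda|>0$ holds for all $f\in\mathscr A_B$ if and only if $\partial^*B$ is infinite.
\end{theorem}

It is observed in \cite{Bufetov} that the additive functionals $S_v(X)=\sum_{x\in X}v(x)$ obey the same upper bound \eqref{upper} as the multiplicative ones. For lower bounds the two classes behave differently.

\begin{theorem}\label{thm-example}
For every $\alpha\in(1,2)$ there are bounded sets $B$ and $B'$, both with $|k(t)|^2=O(|t|^{-\alpha})$, that have the following properties.
\begin{enumerate}
\item For the set $B$ and every $f\in\mathscr A_B$, with constants depending on $f$,
\[
\sup_{t\ge s}|\cR_f(t)-1|\asymp s^{-\alpha}\asymp1/\Phi_B(s),\qquad s\ge1.
\]
\item For the set $B'$ and all $f,h\in\mathscr A_{B'}$,
\[
0<\limsup_{|t|\to\infty}|t|^\alpha|\cR_{f,h}(t)-1|<\infty.
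\]
\item Let $n>(2-\alpha)/(\alpha-1)$ be an integer, and let $v$ be real, bounded, compactly supported and orthogonal to $1,x,\dots,x^{n-1}$. For the set $B'$ and every $\gamma>0$,
\[
\operatorname{Cov}(S_v\circ g_t,S_v)=O(|t|^{-1-\alpha/2+\gamma}).
\]
\end{enumerate}
\end{theorem}

Since $1+\alpha/2>\alpha$, such an additive functional $S_v\ne0$ decorrelates polynomially faster than $e^{cS_v}$, for every real $c\ne0$.

\begin{corollary}\label{cor-sobolev}
Let $1<\alpha\le3/2$ and consider the set $B'$. No $f\in\mathscr A_{B'}$ has $\rho_f\in H^1$, whereas the additive functionals in part (3) have spectral densities in $H^1$.
\end{corollary}

\subsection{Outline of the proof of Theorem \ref{main}}
Let $e_p(x)=e^{ipx}$. For regular $f$ put
\[
R_f=(1+\Pi f\Pi)^{-1},\qquad T_f=f-f\Pi R_f\Pi f,
\]
and define the \emph{amplitude} of $f$ by
\begin{equation}\label{amplitude}
T_f(p,q)=\hat f(p-q)-\bigl\langle R_f\Pi(fe_q),\Pi(\bar fe_p)\bigr\rangle,\qquad \tau_f(p)=T_f(p,p).
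\end{equation}
The amplitude is smooth on $\R^2$, and $T_{\bar f}(q,p)=\overline{T_f(p,q)}$. For regular $f,h$ write $f_t=f(\cdot+t)$ and
\begin{gather*}
u(t)=\|f_th\|_{L_1},\qquad \eta=u*|k|^2,\qquad G(p,q)=T_f(p,q)T_h(q,p),\\
m(t)=\frac1{4\pi^2}\iint_{B\times B}e^{it(p-q)}G(p,q)\,dp\,dq .
\end{gather*}
The function $u$ decays faster than every power. Hence $\eta$ is bounded, integrable and tends to zero, and for every $N$
\begin{equation}\label{eta}
\eta(t)\le C/\Phi_B(t/2)+C_N(1+|t|)^{-N}.
\end{equation}
As $1/\Phi_B$ is monotone on $[0,\infty)$, condition \eqref{cond} implies
\begin{equation}\label{eta-square}
\eta(t)^2=o(t^{-2}).
\end{equation}
This is our only use of \eqref{cond}.

The first lemma extracts the leading term of the correlation ratio. It refines the determinant representation of \cite[Lemma 1]{Bufetov}. The factorization used in its proof is familiar from the theory of the Casimir force \cite{KK}.

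\begin{lemma}\label{lem-first}
For regular $f,h$ we have, uniformly in $t\in\R$,
\[
\cR_{f,h}(t)=1-m(t)+O\bigl(\eta(t)^2+u(t)\bigr),\qquad m(t)=O(\eta(t)).
\]
\end{lemma}

On average, only the diagonal of the amplitude matters.

\begin{lemma}\label{lem-average}
For regular $f,h$ we have, as $\lambda\downarrow0$,
\[
\sigma_{f,h}(\lambda)=\frac1{4\pi}\int_{\Delta_\lambda}\tau_f(p)\tau_h(p)\,dp+o(|\Delta_\lambda|).
\]
Under \eqref{cond} the error term is $o(\lambda)$.
\end{lemma}

These two lemmas are proved in Section \ref{sec-expansion}. The next two, proved in Section \ref{sec-zeros}, show that $\tau_f$ can be made to vanish on any finite set, but on no bounded infinite set.

\begin{lemma}\label{lem-zeros}
Let $f\in\mathscr A_B$ and $z\in\R$. Then $f$ is regular, and each of the functions $\tau_f$, $T_f(\cdot,z)$, $T_f(z,\cdot)$ has finitely many zeros in every bounded interval.
\end{lemma}

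\begin{lemma}\label{lem-invisible}
For every $B$ and every finite set $Z\subset\R$ there is a real $f\in C_c^\infty(\R)$ with $0<\|f\|_\infty\le1/2$ and $T_f(p,q)=0$ for all $p,q\in Z$.
\end{lemma}

Both statements have relatives in scattering theory. Bonnet-Ben Dhia, Chesnel and Nazarov \cite{BCN} construct acoustic inclusions that are invisible in finitely many directions, and identify an obstruction, of optical theorem type, in the forward direction. Mostafazadeh \cite{Mostafazadeh} assembles potentials with prescribed scattering data from separated blocks. In our setting the forward amplitudes $T_f(p,p)$ can be cancelled as well, because the integrands of a Fredholm series vanish on the diagonals.

Theorem \ref{main} is proved in Section \ref{sec-main}. By Lemmas \ref{lem-average} and \ref{lem-zeros}, quadratic decay allows the boundary of $B$ only finitely many accumulation points. If there is at least one, a pigeonhole argument produces infinitely many corners of $\hat m$ whose sizes are bounded below. Bessel's inequality then shows that $t^2m(t)$ is unbounded. The examples are constructed in Section \ref{sec-examples}, and Section \ref{sec-classical} collects the classical facts we use.

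\section{Proofs of Lemmas \ref{lem-first} and \ref{lem-average}}\label{sec-expansion}

\subsection{Proof of Lemma \ref{lem-first}}
Put $A=\Pi f_t\Pi$ and $H=\Pi h\Pi$. By \eqref{trace-norm} and \eqref{det-lip}, the numerator of $\cR_{f,h}(t)$ equals
\[
\det(1+A+H+\Pi f_th\Pi)=\det(1+A+H)+O(u(t)).
\]
We have $1+A+H=(1+A)(1-M)(1+H)$, where
\[
M=(1+A)^{-1}A\,H(1+H)^{-1}=\Pi T_{f_t}\Pi T_h\Pi .
\]
Since $\det(1+A)=\E\Psi_{1+f}$ for all $t$, it follows that
\[
\cR_{f,h}(t)=\det(1-M)+O(u(t)).
\]

Write $T_f=|f|^{1/2}\Theta_f|f|^{1/2}$ with $\|\Theta_f\|\le1+\|f\|_\infty\|R_f\|$. This bound is unchanged when $f$ is translated. The operator $Y=|f_t|^{1/2}\Pi|h|^{1/2}$ satisfies $\|Y\|_{HS}^2=\eta(t)$. Permuting factors cyclically, we may replace $M$ in both $\det(1-M)$ and $\tr M$ by $\Theta_{f_t}Y\Theta_hY^*$, whose trace norm is $O(\eta(t))$. Thus $\tr M=O(\eta(t))$ and, by \eqref{det-taylor},
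\[
\det(1-M)=1-\tr M+O(\eta(t)^2).
\]
The Fourier transform takes $\Pi T_f\Pi$ to the integral operator with kernel $T_f(p,q)$ on $L_2(B,dq/2\pi)$. Moreover, $T_{f_t}(p,q)=e^{it(p-q)}T_f(p,q)$. Therefore $\tr M=m(t)$. $\blacksquare$

\subsection{Proof of Lemma \ref{lem-average}}
Let $\partial B$ be the essential boundary of $B$, that is, the set of points all of whose neighbourhoods meet both $B$ and $\R\setminus B$ in positive measure. It is compact and nonempty, and $1_B$ is almost everywhere constant on each component of its complement. In particular, $\partial B$ is finite exactly when $B$ is a finite union of intervals.

If an open interval $J$ meets $\partial B$, then
\begin{equation}\label{perimeter}
\liminf_{\lambda\downarrow0}|\Delta_\lambda\cap J|/\lambda\ge1 .
\end{equation}
Indeed, choose $a<b$ in $J$, one a density point of $B$ and the other a density point of its complement. Then
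\[
|\Delta_\lambda\cap J|\ge\Bigl|\int_a^b\bigl(1_B(q+\lambda)-1_B(q)\bigr)dq\Bigr|
=\Bigl|\int_b^{b+\lambda}1_B-\int_a^{a+\lambda}1_B\Bigr|=\lambda+o(\lambda).
\]
Consequently $\lambda=O(|\Delta_\lambda|)$. Also $|\Delta_\lambda|\to0$.

The function
\[
F(\xi)=\int_\R1_B(q+\xi)1_B(q)G(q+\xi,q)\,dq
\]
is continuous and compactly supported. Since $m$ is integrable by Lemma \ref{lem-first}, Fourier inversion gives $\hat m=F/2\pi$, and so
\begin{equation}\label{difference}
\int_\R(1-\cos\lambda t)e^{-i\xi t}m(t)\,dt=\frac{2F(\xi)-F(\xi+\lambda)-F(\xi-\lambda)}{4\pi}.
\end{equation}
Take $\xi=0$ and abbreviate $q'=q+\lambda$, $\chi=1_B(q)$, $\chi'=1_B(q')$. The numerator on the right is
\[
\int_\R\Bigl(\chi G(q,q)+\chi'G(q',q')-\chi\chi'\bigl(G(q',q)+G(q,q')\bigr)\Bigr)dq.
\]
By smoothness, $G(q',q)+G(q,q')=G(q,q)+G(q',q')+O(\lambda^2)$ uniformly for $q\in B$. The numerator is therefore
\begin{multline*}
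\int_\R\bigl(\chi(1-\chi')G(q,q)+\chi'(1-\chi)G(q',q')\bigr)dq+O(\lambda^2)\\
=\int_{\Delta_\lambda}\tau_f\tau_h\,dq+O(\lambda|\Delta_\lambda|+\lambda^2)=\int_{\Delta_\lambda}\tau_f\tau_h\,dq+o(\lambda).
\end{multline*}

It remains to integrate the error in Lemma \ref{lem-first} against $1-\cos\lambda t$. The term $u$ contributes $O(\lambda^2)$, and so does the restriction of $\eta^2$ to any fixed bounded interval. The inequality
\[
1-\cos(a+b)\le2(1-\cos a)+2(1-\cos b)
\]
and \eqref{planch} give $\int(1-\cos\lambda t)\eta(t)\,dt=O(|\Delta_\lambda|)$. As $\eta$ tends to zero, $\eta^2$ contributes $o(|\Delta_\lambda|)$. Under \eqref{cond} it contributes $o(\lambda)$, by \eqref{eta-square} and the identity $\int(1-\cos\lambda t)t^{-2}dt=\pi\lambda$. $\blacksquare$

\section{Zeros of the amplitude and proofs of Lemmas \ref{lem-zeros} and \ref{lem-invisible}}\label{sec-zeros}

\subsection{Proof of Lemma \ref{lem-zeros}}
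Since $B$ is bounded, every function in the range of $\Pi$ is entire. If $f\ge-1$, then
\[
1+\Pi f\Pi=(1-\Pi)+\Pi(1+f)\Pi\ge0.
\]
A function in the kernel of this operator is entire and vanishes almost everywhere on $\{f>-1\}$. This set contains a half-line, so the function is zero. By the Fredholm alternative, $R_f$ exists and is positive definite. Thus $f$ is regular under either alternative in (b).

Next we show that none of the three functions vanishes identically. We have
\[
\|\Pi(fe_p)\|^2=\frac1{2\pi}\int_B|\hat f(q-p)|^2\,dq .
\]
This tends to zero as $p\to\infty$, so $\tau_f(p)\to\int f$. Hence $\tau_f\not\equiv0$ if $\int f\ne0$. If $\int f=0$, then $f\ge-1$ by (b), and
\[
\tau_f(p)=-\langle R_f\Pi(fe_p),\Pi(fe_p)\rangle.
\]
This is negative for some $p$, because $\int\|\Pi(fe_p)\|^2dp=|B|\,\|f\|_{L_2}^2>0$.

The function $T_f(\cdot,z)$ is the Fourier transform of $f\psi$, where
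\[
\psi=e_z-\Pi R_f\Pi(fe_z).
\]
Here $\psi$ is entire, and it is nonzero because $e_z\notin L_2(\R)$. So $f\psi\ne0$ and $T_f(\cdot,z)\not\equiv0$. The same argument applied to $\bar f$ treats $T_f(z,\cdot)$.

Finally, differentiate \eqref{amplitude}. H\"older's inequality gives
\[
\|x^jf\|_{L_2}\|x^{n-j}f\|_{L_2}\le\|f\|_{L_2}\|x^nf\|_{L_2}.
\]
By the Leibniz rule, the $n$-th derivative of each of the three functions is bounded on $\R$ by
\[
\|x^nf\|_{L_1}+2^n\|R_f\|\,\|f\|_{L_2}\|x^nf\|_{L_2}\le C\,2^n\sup_{x\ge1}x^{n+2}e^{-\omega(x)}.
\]
Lemma \ref{lem-DC} completes the proof. $\blacksquare$

\subsection{Proof of Lemma \ref{lem-invisible}}
Let $\mathscr F$ be the set of real $f\in C_c^\infty(\R)$ with $\|f\|_\infty\le1/2$. For $f\in\mathscr F$ the matrix $\cT(f)=(T_f(p,q))_{p,q\in Z}$ is Hermitian. Let $W$ be the real linear span of $\cT(\mathscr F)$, with any Euclidean norm.

\emph{Step 1: the convex cone generated by $\cT(\mathscr F)$ is all of $W$.}
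By the separation theorem, it suffices to show that a real linear functional $\Lambda$ which is nonzero on $W$ takes a negative value on $\cT(\mathscr F)$. Write $\Lambda(\cT(f))=\sum\Lambda_{qp}T_f(p,q)$ with a Hermitian matrix $(\Lambda_{qp})$, and put
\[
Q(x,y)=\sum_{p,q\in Z}\Lambda_{qp}e^{iqx-ipy}.
\]
Restrict all kernels to a bounded interval containing the support of $f$. Then $T_f=(1+f\Pi)^{-1}f$ and $\Lambda(\cT(f))=\tr(T_fQ)$. Differentiating $\det(1+f(\Pi+sQ))$ and its Fredholm series at $s=0$, we obtain
\begin{equation}\label{fredholm}
\E\Psi_{1+f}\cdot\Lambda(\cT(f))=\sum_{n\ge1}\frac1{n!}\int_{\R^n}D_n(x)\prod_{j=1}^nf(x_j)\,dx,
\end{equation}
where
\[
D_n(x)=\frac{d}{ds}\Big|_{s=0}\det\bigl(k(x_j-x_l)+sQ(x_j,x_l)\bigr)_{j,l=1}^n .
\]
Each $D_n$ is real, continuous and symmetric, and vanishes when two of its arguments coincide.

Take the least $n$ with $D_n\not\equiv0$, and a point $y$ with $D_n(y)\ne0$. If $f(x)dx$ is replaced by the measure $\pm\delta_{y_1}+\delta_{y_2}+\dots+\delta_{y_n}$, the $n$-th term of \eqref{fredholm} becomes $\pm D_n(y)$. Choosing the sign and mollifying, we find a real $\varphi\in C_c^\infty(\R)$ for which this term is negative. For $f=c\varphi$ with small $c>0$ it dominates the series. Since $\E\Psi_{1+f}>0$, we get $\Lambda(\cT(f))<0$.

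\emph{Step 2: amplitudes of distant functions almost add up.}
Fix functions $\psi_1,\dots,\psi_r\in\mathscr F$. We claim that there is $L$ such that, for all $c\in[0,1]^r$, the function $f=\sum_jc_j\psi_j(\cdot+jL)$ has summands with disjoint supports and satisfies
\begin{equation}\label{additive}
\Bigl\|\cT(f)-\sum_j\cT(c_j\psi_j)\Bigr\|\le1 .
\end{equation}
For large $L$ the supports are disjoint, so $f\in\mathscr F$. The Neumann series gives
\[
T_f(p,q)=\sum_{n\ge1}(-1)^{n-1}\int_{\R^n}e^{-ipx_1+iqx_n}\prod_{l=1}^nf(x_l)\prod_{l=1}^{n-1}k(x_l-x_{l+1})\,dx.
\]
For $n\ge2$ the $n$-th term is at most $2^{2-n}\|f\|_{L_2}^2$ in modulus. The series thus converges uniformly in $L$ and $c$, and in particular $\cT(f)$ is continuous in $c$.

Expand each $f(x_l)$ into its summands. The integrals involving two different summands tend to zero as $L\to\infty$, uniformly in $c$, because $k$ vanishes at infinity. The others add up to $\sum_je^{ijL(p-q)}T_{c_j\psi_j}(p,q)$. By Dirichlet's approximation theorem we can let $L\to\infty$ in such a way that $e^{iLp}\to1$ for all $p\in Z$. This proves \eqref{additive}.

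\emph{Step 3: a fixed point.}
Apply Step 1 to the vectors of a basis of $W$ and to their negatives. We obtain $\varphi_1,\dots,\varphi_d\in\mathscr F$ and continuous functions $b_j:W\to[0,\infty)$ such that $w=\sum_jb_j(w)\cT(\varphi_j)$ for all $w\in W$. Fix a nonzero $\varphi_0\in\mathscr F$, put $\theta(s)=\min(1,\max(0,s))$, and define
\[
\Sigma(w)=\cT(\varphi_0)+\sum_{j=1}^d\sum_{l\ge0}\cT\bigl(\theta(b_j(w)-l)\varphi_j\bigr).
\]
The inner sum equals $\lfloor b_j\rfloor\cT(\varphi_j)+\cT((b_j-\lfloor b_j\rfloor)\varphi_j)$. Hence $\|\Sigma(w)-w\|\le K$, with $K$ independent of $w\in W$.

On the ball $\|w\|\le K+1$ only a fixed finite set of indices $l$ contributes. Step 2 therefore gives functions $f^w\in\mathscr F$ such that $\cT(f^w)$ is continuous in $w$ and $\|\cT(f^w)-\Sigma(w)\|\le1$. Each $f^w$ is nonzero, since one of its summands is a translate of $\varphi_0$. The map $w\mapsto w-\cT(f^w)$ takes this ball of $W$ into itself. By Brouwer's theorem it has a fixed point, and there $\cT(f^w)=0$. $\blacksquare$

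\section{Proofs of Theorems \ref{main} and \ref{thm-average}}\label{sec-main}
In this section $h=\bar f$, so that $G(p,q)=|T_f(p,q)|^2$.

\subsection{Proof of the first part of Theorem \ref{main}}
Let $\partial B$ be infinite and let $f\in\mathscr A_B$. Apply \eqref{perimeter} to small disjoint neighbourhoods of any finite collection of points of $\partial B$. Together with Lemma \ref{lem-average}, this gives
\begin{equation}\label{cusp}
\liminf_{\lambda\downarrow0}\frac{\sigma_f(\lambda)}{\lambda}\ge\frac1{4\pi}\sum_{p\in\partial B}|\tau_f(p)|^2 .
\end{equation}
The right-hand side is positive, possibly infinite, by Lemma \ref{lem-zeros}. In view of \eqref{second-diff}, $\rho_f$ is not differentiable at zero.

Now suppose, for contradiction, that $\cR_f(t)-1=O(t^{-2})$. By Lemma \ref{lem-first} and \eqref{eta-square}, the function $t^2m(t)$ is bounded.

\emph{Step 1: accumulation points of the boundary.}
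We have $\sigma_f(\lambda)=O(\lambda)$, so the sum in \eqref{cusp} is finite. By continuity, $\tau_f$ vanishes on the set $Z$ of accumulation points of $\partial B$. Thus $Z$ is finite by Lemma \ref{lem-zeros}, and it is nonempty by compactness.

Change $1_B$ on a null set so that it is locally constant off $\partial B$. For $p\notin Z$ let
\[
\varepsilon(p)=1_B(p+0)-1_B(p-0)\in\{0,1,-1\}.
\]
Then $\varepsilon(p)\ne0$ exactly when $p\in\partial B\setminus Z$.

\emph{Step 2: corners of $F$.}
Let $P(\xi)$ be the set of pairs $(p,q)\in\partial B\times\partial B$ with $p-q=\xi$. Call $\xi$ \emph{good} if no pair in $P(\xi)$ has a member in $Z$. For good $\xi$ the set $P(\xi)$ is compact and discrete, hence finite. We claim that in this case
\begin{equation}\label{corner}
2F(\xi)-F(\xi+\lambda)-F(\xi-\lambda)=\lambda a(\xi)+O(\lambda^2),\qquad\lambda\downarrow0,
\end{equation}
where
\[
a(\xi)=\sum_{(p,q)\in P(\xi)}\varepsilon(p)\varepsilon(q)\,|T_f(p,q)|^2 .
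\]
A smooth partition of unity splits $F(\xi+\delta)$ into finitely many integrals
\[
\int\varphi(q)1_B(q+\xi+\delta)1_B(q)G(q+\xi+\delta,q)\,dq,
\]
with $\varphi$ supported in a small neighbourhood of some point $q_0$. Put $p_0=q_0+\xi$ and let $|\delta|$ be small.

If $p_0\notin\partial B$, the first indicator is constant, and the integral is smooth in $\delta$. If $q_0\notin\partial B$, the same holds after the substitution $p=q+\xi+\delta$. Otherwise $p_0$ and $q_0$ are isolated points of $\partial B$, and each indicator is locally a constant plus a multiple of a step function. Up to smooth terms, the integral then equals
\[
\varepsilon(p_0)\varepsilon(q_0)\int_{q_0+\max(0,-\delta)}^\infty\varphi(q)G(q+\xi+\delta,q)\,dq.
\]
This differs from a smooth function of $\delta$ by
\[
-\varepsilon(p_0)\varepsilon(q_0)\varphi(q_0)G(p_0,q_0)\max(0,-\delta)+O(\delta^2).
\]
Summing over the partition of unity gives \eqref{corner}.

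\emph{Step 3: the corners are square summable.}
The probability measure
\[
\mu_\lambda(dt)=\frac{1-\cos\lambda t}{\pi\lambda t^2}\,dt
\]
has Fourier transform $\max(0,1-|\xi|/\lambda)$. Hence any finite family of distinct exponentials $e_\xi$ is orthonormal in $L_2(\mu_\lambda)$ once $\lambda$ is small. For good $\xi$, formulas \eqref{difference} and \eqref{corner} give
\[
\lim_{\lambda\downarrow0}\int_\R t^2m(t)e^{-i\xi t}\mu_\lambda(dt)=\frac{a(\xi)}{4\pi^2}.
\]
By Bessel's inequality,
\begin{equation}\label{bessel}
\sum_{\xi\text{ good}}|a(\xi)|^2\le16\pi^4\sup_t|t^2m(t)|^2<\infty .
\end{equation}

\emph{Step 4: infinitely many corners without cancellation.}
Consider $s>0$ smaller than half of every distance between distinct points of $Z$. The vector
\[
\mathbf e(s)=\bigl(\varepsilon(z+s),\varepsilon(z-s)\bigr)_{z\in Z}
\]
takes finitely many values and is nonzero for arbitrarily small $s$. So there is a strictly decreasing sequence $s_n\to0$ on which it has one and the same nonzero value. By Lemma \ref{lem-zeros}, we can fix a term $s$ of this sequence such that
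\begin{equation}\label{nonzero}
T_f(z+s,z)\ne0,\qquad T_f(z,z-s)\ne0\qquad\text{for all }z\in Z.
\end{equation}

For large $n$, every pair in $P(s-s_n)$ has one of the forms
\begin{equation}\label{pairs}
(z+s,\,z+s_n),\qquad(z-s_n,\,z-s),\qquad z\in Z.
\end{equation}
Indeed, otherwise a subsequence of pairs $(p_n,q_n)\in P(s-s_n)$ not of these forms converges to some $(p,q)\in P(s)$. By the restriction on $s$, the points $p$ and $q$ cannot both lie in $Z$. If $p\notin Z$, then eventually $p_n=p$ and $q_n=q+s_n$. Hence $q\in Z$, and the pair has the first form. If $q\notin Z$, then eventually $q_n=q$ and $p_n=p-s_n$. Hence $p\in Z$, and the pair has the second form. Both cases are contradictory.

The pairs \eqref{pairs} are distinct and have no members in $Z$. Thus $s-s_n$ is good for large $n$. Because $\mathbf e(s_n)=\mathbf e(s)$, we get
\begin{multline*}
a(s-s_n)=\sum_{z\in Z}\varepsilon(z+s)^2|T_f(z+s,z+s_n)|^2\\
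+\sum_{z\in Z}\varepsilon(z-s)^2|T_f(z-s_n,z-s)|^2 .
\end{multline*}
By \eqref{nonzero} and $\mathbf e(s)\ne0$, this has a positive limit as $n\to\infty$, contrary to \eqref{bessel}. $\blacksquare$

\begin{remark}\label{rem-slow}
Let $B=\bigcup_{n\ge1}[2^{-n},2^{-n}+\ell_n]$ with $0<\ell_n<2^{-n}$. Then $|k(t)|\le\sum_n\min(\ell_n,1/|t|)$. Lemma \ref{lem-first} and \eqref{eta} give, for every regular $f$,
\[
t^2|\cR_f(t)-1|\le C\Bigl(1+\sum_n\min(|t|\ell_n,1)\Bigr)^2 .
\]
If $\ell_n$ decreases fast enough, then \eqref{cond} holds and the right-hand side grows as slowly as we wish.
\end{remark}

\subsection{Proof of the second part of Theorem \ref{main}}
Take $f$ from Lemma \ref{lem-invisible} with $Z=\partial B$. Here $k(t)=O(1/|t|)$, so $\eta(t)^2=O(t^{-4})$. The set $B\times B$ is a finite union of rectangles. Repeated integration by parts in both variables expresses $m(t)$, up to $O(t^{-4})$, as a linear combination of the values of $G$ and of its first derivatives at their vertices. All these values vanish, since $G=|T_f|^2$ and $T_f$ vanishes at the vertices. It remains to apply Lemma \ref{lem-first}. $\blacksquare$

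\subsection{Proof of Theorem \ref{thm-average}}
The set $\partial^*B$ is bounded. Suppose it is infinite, and let $f\in\mathscr A_B$. By Lemma \ref{lem-zeros}, $|\tau_f|\ge c>0$ on an open interval $J$ that meets $\partial^*B$. Lemma \ref{lem-average} gives
\[
4\pi\sigma_f(\lambda)\ge c^2|\Delta_\lambda\cap J|-o(|\Delta_\lambda|),
\]
so the upper limit is positive.

Suppose $\partial^*B$ is finite, and take $f$ from Lemma \ref{lem-invisible} with $Z=\partial^*B$. A finite covering shows that $|\Delta_\lambda\cap K|=o(|\Delta_\lambda|)$ for each compact set $K$ disjoint from $Z$. Since $\tau_f$ is continuous and vanishes on $Z$, Lemma \ref{lem-average} gives $\sigma_f(\lambda)=o(|\Delta_\lambda|)$. $\blacksquare$

\section{Examples and proofs of Theorem \ref{thm-example} and Proposition \ref{prop-weight}}\label{sec-examples}

\subsection{Construction of the sets}
Put $\beta=2-\alpha$ and, for $j\ge1$,
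\[
N_j=2^j,\qquad\ell_j=2^{-j/\beta},\qquad w_j=N_j\ell_j=\ell_j^{\alpha-1}.
\]
For $\nu\ge0$ let $\mathcal N_\nu$ be the set of positive odd multiples of $2^\nu$. Place closed intervals $J_0,J_1,\dots$ one after another, with $|J_\nu|=\sum_{j\in\mathcal N_\nu}w_j$. Their union is bounded. Tile $J_\nu$ from left to right by intervals $I_j=[x_j,x_j+w_j)$, taking $j\in\mathcal N_\nu$ in increasing order.

The Rudin--Shapiro signs $r_l=\pm1$ satisfy $|\sum_{l=0}^{N_j-1}r_l\zeta^l|\le\sqrt{2N_j}$ for $|\zeta|=1$; see \cite{Rudin59}. Cut $I_j$ into $N_j$ cells of length $\ell_j$, numbered from zero. Form $B_j$ by taking the left half of the $l$-th cell if $r_l=1$ and its right half if $r_l=-1$. Choose $j_1<j_2<\cdots$ with $j_{i+1}/j_i\to\infty$, visiting each $\mathcal N_\nu$ infinitely often, and set
\[
B=\bigcup_{j\ge1}B_j,\qquad B'=\bigcup_{i\ge1}B_{j_i}.
\]

In terms of the Haar function $\mathsf h=1_{[0,1/2)}-1_{[1/2,1)}$, we have
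\[
2\cdot1_{B_j}(p)=1_{I_j}(p)+\sum_{l=0}^{N_j-1}r_l\,\mathsf h\Bigl(\frac{p-x_j}{\ell_j}-l\Bigr).
\]
Hence $k_j=\check1_{B_j}$ satisfies
\[
|k_j(t)|\le C\min(w_j,|t|^{-1})+C\ell_j^{-\beta/2}\min(\ell_j,|t|^{-1}).
\]
The first minimum is at most $w_j^{\beta/2}|t|^{-\alpha/2}$. Summing geometric series, we obtain for every sufficiently small $\gamma\ge0$
\begin{equation}\label{blocks}
\sum_j\ell_j^{-\gamma}|k_j(t)|\le C_\gamma|t|^{\gamma-\alpha/2},\qquad|t|\ge1.
\end{equation}
In particular, $|k(t)|^2=O(|t|^{-\alpha})$ for both sets. By \eqref{planch}, \eqref{eta} and Lemma \ref{lem-first}, for both sets and all regular $f,h$,
\begin{equation}\label{ex-upper}
|\Delta_\lambda|=O(\lambda^{\alpha-1}),\qquad|\cR_{f,h}(t)-1|\le C(1+|t|)^{-\alpha}.
\end{equation}
If the set contains the block $B_j$ and $\lambda\le\ell_j/2$, then $\Delta_\lambda$ contains the interval of length $\lambda$ immediately to the left of the midpoint of each cell of $I_j$. Thus
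\begin{equation}\label{ex-lower}
|\Delta_\lambda\cap I_j|\ge N_j\lambda=\ell_j^{-\beta}\lambda.
\end{equation}

\subsection{Proof of parts (1) and (2) of Theorem \ref{thm-example}}
Consider the set $B$ and let $f\in\mathscr A_B$. By Lemma \ref{lem-zeros}, $\tau_f$ has no zeros on some $J_\nu$. Since $\mathcal N_\nu$ is an arithmetic progression, for each small $\lambda$ there is $j\in\mathcal N_\nu$ with $2\lambda\le\ell_j\le C_\nu\lambda$. Lemma \ref{lem-average}, \eqref{ex-upper} and \eqref{ex-lower} give $\sigma_f(\lambda)\ge c\lambda^{\alpha-1}$ for all small $\lambda$.

By \eqref{ex-upper}, the regions $|t|\le\delta/\lambda$ and $|t|\ge1/(\delta\lambda)$ contribute at most $C(\delta^{3-\alpha}+\delta^{\alpha-1})\lambda^{\alpha-1}$ to $\sigma_f(\lambda)$. Fix $\delta$ small and take $\lambda=\delta/s$, where $s\ge1$. The remaining region $s\le|t|\le s/\delta^2$ then contributes at least $c\lambda^{\alpha-1}/2$. Hence
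\[
\sup_{t\ge s}|\cR_f(t)-1|\ge c's^{-\alpha}.
\]
The same argument applied to \eqref{planch} gives $1/\Phi_B(s)\ge c's^{-\alpha}$. The matching upper bounds were obtained above, and part (1) follows.

Now consider the set $B'$ and let $f,h\in\mathscr A_{B'}$. By Lemma \ref{lem-zeros}, we can choose $\nu$ so that $\tau_f\tau_h\ne0$ at the right endpoint $p$ of $J_\nu$. Let $j=j_i$ tend to infinity within $\mathcal N_\nu$, and take $\lambda=\ell_j/2$. The intervals $I_j$ converge to $p$, and $|\Delta_\lambda\cap I_j|\ge w_j/2$ by \eqref{ex-lower}. On the other hand,
\[
|\Delta_\lambda\setminus I_j|\le\lambda+2\lambda\sum_{l<i}N_{j_l}+2\sum_{l>i}w_{j_l}=o(w_j).
\]
Along this sequence, therefore, $|\Delta_\lambda|\asymp\lambda^{\alpha-1}$ and, by Lemma \ref{lem-average},
\begin{equation}\label{ex-pair}
4\pi\sigma_{f,h}(\lambda)=\bigl(\tau_f(p)\tau_h(p)+o(1)\bigr)|\Delta_\lambda| .
\end{equation}
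If $\cR_{f,h}(t)-1$ were $o(|t|^{-\alpha})$, then $\sigma_{f,h}(\lambda)$ would be $o(\lambda^{\alpha-1})$. Together with \eqref{ex-upper}, this proves part (2). $\blacksquare$

\subsection{Comparison with additive functionals}
We prove part (3). For large $|t|$ the supports of $v$ and $v(\cdot+t)$ are disjoint, so
\[
\operatorname{Cov}(S_v\circ g_t,S_v)=-(U*|k|^2)(t),\qquad U(s)=\int v(y+s)v(y)\,dy .
\]
Since $\hat U=|\hat v|^2$ has a zero of order at least $2n$ at the origin, $U=V^{(2n)}$ for a compactly supported function $V$. For the set $B'$,
\[
|k|^2=\sum_i|k_{j_i}|^2+2\operatorname{Re}\sum_ik_{j_i}\sum_{l<i}\overline{k_{j_l}} .
\]
The set $B_j$ is a union of $N_j$ intervals, and $j_{i-1}/j_i\to0$. Hence
\[
\sum_{l<i}|k_{j_l}(t)|\le CN_{j_{i-1}}|t|^{-1}\le C_\gamma\ell_{j_i}^{-\gamma}|t|^{-1}.
\]
By \eqref{blocks}, the double sum is $O(|t|^{-1-\alpha/2+\gamma})$, and so is its convolution with $U$.

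For the diagonal terms put $\kappa_j(t)=e^{-ix_jt}k_j(t)$. One integration by parts on each interval of $B_j$ gives $|\kappa_j^{(r)}(t)|\le CN_jw_j^r/|t|$. By the Leibniz rule,
\[
\bigl|(|k_j|^2)^{(2n)}(t)\bigr|\le C\,(N_jw_j^n)^2\,t^{-2}.
\]
The numbers $N_jw_j^n=\ell_j^{\,n(\alpha-1)-\beta}$ decrease geometrically, by the choice of $n$. As $U*|k_j|^2=V*(|k_j|^2)^{(2n)}$, the diagonal terms contribute $O(t^{-2})$. This completes the proof of Theorem \ref{thm-example}. $\blacksquare$

We deduce Corollary \ref{cor-sobolev}. A spectral density lies in $H^1$ exactly when the covariance multiplied by $1+|t|$ is square integrable. For $S_v$ this holds by part (3), since $\alpha>1$. If $\rho_f\in H^1$, then the Cauchy--Schwarz inequality, applied outside a large bounded interval, gives $\sigma_f(\lambda)=o(\lambda^{1/2})$. For $\alpha\le3/2$ this contradicts \eqref{ex-pair} with $h=\bar f$. $\blacksquare$

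\subsection{Proof of Proposition \ref{prop-weight}}
We use a spectral gap, as in the construction of invisible potentials in \cite{LM}. Since $\omega$ is nondecreasing and $\int_1^\infty\omega(x)x^{-2}dx<\infty$, there is a nonzero continuous function $\varphi$ with $|\varphi(x)|\le e^{-\omega(|x|)}$ and $\operatorname{supp}\hat\varphi\subset[-1,1]$. This is the classical construction of Paley and Wiener; see \cite[Chapter IV]{Koosis}. Passing to the real or imaginary part, we may take $\varphi$ real.

Put $f(x)=\frac12\varphi(x)\cos Lx$ with $L>1+\operatorname{diam}B$. Then $\hat f$ vanishes on $B-B$, so $\Pi f_t\Pi=0$ for all $t$. Hence $\E\Psi_{1+f}=1$ and, by \eqref{trace-norm} and \eqref{det-lip},
\[
\cR_f(t)=\det(1+\Pi f_tf\Pi)=1+O(\|f_tf\|_{L_1}).
\]
At least one of $|x|$ and $|x+t|$ is not less than $|t|/2$. Therefore $\|f_tf\|_{L_1}\le e^{-\omega(|t|/2)}\|f\|_{L_1}$. $\blacksquare$

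\medskip
Our argument leaves the following open.

\textbf{Question.} Does the first part of Theorem \ref{main} hold without condition \eqref{cond}? Does it hold for nonzero regular complex functions with compact support and zero integral?

\section{Classical facts on determinants and quasi-analytic functions}\label{sec-classical}
Let $\|\cdot\|_{\mathscr J_1}$ denote the trace norm. Since $\||f|^{1/2}\Pi\|_{HS}^2=k(0)\|f\|_{L_1}$, we have
\begin{equation}\label{trace-norm}
\|\Pi f\Pi\|_{\mathscr J_1}\le k(0)\|f\|_{L_1}.
\end{equation}
For trace class operators $A$ and $A'$ we have used the estimates
\begin{gather}
|\det(1+A)-\det(1+A')|\le\|A-A'\|_{\mathscr J_1}e^{1+\|A\|_{\mathscr J_1}+\|A'\|_{\mathscr J_1}},\label{det-lip}\\
|\det(1+A)-1-\tr A|\le\|A\|_{\mathscr J_1}^2e^{\|A\|_{\mathscr J_1}};\label{det-taylor}
\end{gather}
see \cite[Chapter 3]{Simon}. The second follows from $|\tr\wedge^nA|\le\|A\|_{\mathscr J_1}^n/n!$.

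\begin{lemma}\label{lem-DC}
Let $\omega$ be a quasi-analytic weight, and put
\[
M_n=\sup_{x\ge1}x^{n+2}e^{-\omega(x)}.
\]
If $\varphi\in C^\infty(\R)$ is not identically zero and $\|\varphi^{(n)}\|_\infty\le C2^nM_n$ for all $n\ge0$, then $\varphi$ has finitely many zeros in every bounded interval.
\end{lemma}

The sequence $M_n$ is logarithmically convex. The Denjoy--Carleman theorem \cite[Theorem 19.11]{Rudin} states that a nonzero function with these derivative bounds has no zero of infinite order, provided that
\begin{equation}\label{DC}
\int_1^\infty\log\Bigl(\sup_{n\ge0}\frac{r^n}{M_n}\Bigr)\frac{dr}{r^2}=\infty .
\end{equation}
An accumulation point of zeros is a zero of infinite order, so it suffices to check \eqref{DC}. For large $r$, the convex function $\omega(e^s)$ has a supporting line of slope $b\ge2$ at $s=\log r$. Thus $x^be^{-\omega(x)}\le r^be^{-\omega(r)}$ for all $x\ge1$. Taking $n=\lfloor b\rfloor-2$, we get $r^n/M_n\ge r^{-3}e^{\omega(r)}$, and \eqref{DC} follows. $\blacksquare$

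\end{document}
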